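# The Memory Footprint of Read-Copy-Update with Poisson Writes and Reads, to Within One Copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read-Copy-Update (RCU) gives readers non-blocking access to fresh data by retaining each old copy until its readers finish. The number of copies is random, and memory must be reserved for its upper quantiles rather than for its mean. This paper determines these quantiles when publications and read requests are independent Poisson processes, read times are i.i.d. with an arbitrary finite-mean distribution, and a copy is reclaimed when its last reader finishes. We show that the stationary number of stale copies is distributed as a sum of independent Bernoulli variables. We then give an explicit formula that locates every quantile of the footprint to within one copy. The error bound holds for all write rates, read rates, read-time distributions and overflow probabilities.

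## I. Introduction

Real-time applications often pass status updates between threads through shared memory. With Read-Copy-Update (RCU) [1], the writer publishes each update as a new copy, while reads in progress continue on the copies they already hold. Faster writing gives the readers fresher data, but it also leaves more copies in memory.

Ramani, Chen and Yates [2] formulated this age-memory trade-off. For Poisson writes, Poisson read requests and exponential read times, they expressed the average number of copies as a double series and proved that it stays bounded as the write rate grows. A related trade-off between storage and obsolescence in multiversion databases was studied in [3] by approximation and simulation.

An average does not tell a designer how much memory to reserve. Consider a mobile device that keeps a large map under RCU and may exceed its allocation for only one part in a million of the time. The relevant quantity is a far quantile of the footprint. Each copy is expensive, so the quantile is needed with a small additive error. It is not easy to compute, because the lifetimes of the copies are coupled through the write times.

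We therefore ask: *at a given age, how many copies must be reserved so that the footprint exceeds the reservation with probability at most $\epsilon$?* We answer this for the model of [2], extended to any read-time distribution with finite mean:

1. We identify the exact distribution of the footprint as one plus a sum of independent Bernoulli variables.
2. We give its cumulant generating function as a single integral, with an error no larger than a shift by half a copy.
3. We deduce a formula for every quantile that errs by at most one copy, and we determine the decay of the far tail.

The analysis draws on several earlier ideas. Counting stale copies amounts to counting runs in a superposition of two point processes, a statistic studied for renewal processes in [4]. For exponential reads, the count reduces to the block count of a Ewens partition of random size, whose limit theory is classical [5], [6] (see Section IV). Our Bernoulli representation follows the pattern of determinantal processes [7], which are known to describe descents in random sequences [8]. Our integral freezes a time-varying rate, as does the pointwise stationary approximation for queues [9]. The new point is that for RCU the error of freezing has a universal bound, with no assumption that the rate varies slowly.

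The final step to quantiles uses a Gaussian tail inequality of the kind established for binomial laws in [10], [11] and for other exponential families in [12]. We claim no novelty for this auxiliary tool, and we prove the form we need in the Appendix.

## II. System Model and Main Results

A writer stores time-stamped updates from a source in shared memory. It starts writing a fresh update as soon as it publishes the previous one, and write times are i.i.d. exponential $(\alpha)$. Publications thus form a rate $\alpha$ Poisson process. The average age of the current update does not depend on the readers and equals $2/\alpha$ [2, Theorem 1(c)]. Fixing the age is therefore the same as fixing $\alpha$.

Read requests form an independent rate $\lambda$ Poisson process. Each request locks the copy that is current when it arrives. Read times are independent of both processes and are i.i.d. copies of a variable $S$ with $0<\mathrm E[S]<\infty$. The *memoryless* model of [2] is the case in which $S$ is exponential $(\mu)$.

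A replaced copy is *stale*. As in [2], it is reclaimed as soon as it has no locks. The *footprint* $N$ is the stationary number of copies in memory, consisting of the current copy and the locked stale copies. The writer's unpublished buffer is not counted. For $0<\epsilon<1$, the *memory requirement* is
$$M_\epsilon=\min\{k\in\mathbb Z:\ \mathrm P[N>k]\le\epsilon\}.$$

### A. Main Results

Let
$$b(s)=\lambda\,\mathrm P[S>s],\qquad \rho=\int_0^\infty b(s)\,ds=\lambda\mathrm E[S],\qquad H(t)=\int_0^t(\alpha+b(s))\,ds .$$
The exact distribution of $N$ is described by the integral operator on $L^2(0,\infty)$ with kernel
$$A(t,s)=\sqrt{\alpha b(t)}\;e^{-(H(t)-H(s))/2}\,\mathbf 1\{s<t\}.\tag{1}$$
The explicit formula uses the function
$$\Lambda(\theta)=\frac12\int_0^\infty\Big[\sqrt{(\alpha-b(s))^2+4\alpha b(s)e^\theta}-\alpha-b(s)\Big]ds.\tag{2}$$
Let $Q$ be the standard Gaussian tail function and let $x=Q^{-1}(\epsilon)$. Define
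$$\kappa_\epsilon=\inf_{\theta>0}\frac{\Lambda(\theta)+x^2/2}{\theta}\qquad\text{for }\epsilon\le 1/2.\tag{3}$$
For $\epsilon>1/2$, replace $\inf_{\theta>0}$ by $\sup_{\theta<0}$. Finally, put
$$m=\int_0^\infty\frac{\alpha b(s)}{\alpha+b(s)}\,ds,\qquad L=\int_0^\infty\sqrt{\alpha b(s)}\,ds\in(0,\infty].$$

**Theorem 1.** *For the RCU model with rate $\alpha>0$ Poisson publications, rate $\lambda>0$ Poisson read requests, and i.i.d. read times with $0<\mathrm E[S]<\infty$:*

*(a) $N-1$ is distributed as a sum of independent Bernoulli $(p_j)$ variables, where $p_1,p_2,\ldots\in(0,1)$ are the squares of the nonzero singular values of $A$. Moreover,*
$$\tfrac12(\mathrm E[N]-1)\le \mathrm{Var}[N]\le \mathrm E[N]-1.\tag{4}$$

*(b) For every real $\theta\ne0$,*
$$0\le\frac{\Lambda(\theta)-\ln\mathrm E[e^{\theta(N-1)}]}{\theta}\le\frac12.\tag{5}$$
*In particular, $m+\frac12\le\mathrm E[N]\le m+1$.*

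*(c) For every $0<\epsilon<1$,*
$$\lceil\kappa_\epsilon-\tfrac12\rceil\le M_\epsilon\le\lceil\kappa_\epsilon\rceil+1.\tag{6}$$
*Hence $\lceil\kappa_\epsilon\rceil$ differs from the memory requirement by at most one copy.*

*(d) For integers $k\ge1$,*
$$\mathrm P[N>k]\le\frac{L^{2k}}{(2k)!},\qquad\text{and}\qquad\lim_{k\to\infty}\big((2k)!\,\mathrm P[N>k]\big)^{1/(2k)}=L.\tag{7}$$
*Suppose that $L<\infty$ and set $\gamma=2$, or suppose that $\mathrm P[S>s]=\Theta(s^{-\gamma})$ as $s\to\infty$ with $1<\gamma\le2$. In either case, with the system fixed and $\epsilon\to0$,*
$$M_\epsilon\sim\frac1\gamma\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.\tag{8}$$

## III. Proof of Theorem 1

We inspect the stationary system at time $0$ and say that an event at time $-s$ has *lag* $s$. The lags $\sigma_1<\sigma_2<\cdots$ of past publications, called *write points*, form a rate $\alpha$ Poisson process on $(0,\infty)$. A request with lag $s$ is still in progress with probability $\mathrm P[S>s]$. The lags of the reads in progress, called *read points*, therefore form an independent Poisson process with nonincreasing intensity $b(s)$. Their total number $J$ is Poisson $(\rho)$.

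The copy published at lag $\sigma_{i+1}$ was current over the lags $(\sigma_i,\sigma_{i+1})$. It is still in memory exactly when this interval contains a read point. Equivalently, the first point of either type after $\sigma_i$ is a read point. Thus $X=N-1$ counts the pairs $s<t$ such that $s$ is a write point, $t$ is a read point, and $(s,t)$ contains no point of either type.

Since $X\le J$, all exponential moments of $X$ are finite and $\mathrm P[X=0]>0$. Since $b$ is positive near $0$, $X$ is unbounded. We write $C(\theta)=\ln \mathrm E[e^{\theta X}]$.

### A. Proof of Theorem 1(a)

Distinct pairs counted by $X$ span disjoint intervals. Let
$$\mathcal D_k=\{0<s_1<t_1<s_2<\cdots<s_k<t_k\}.$$
The multivariate Mecke formula for Poisson processes gives
$$\mathrm E\binom Xk=\int_{\mathcal D_k}\prod_{i=1}^k\alpha b(t_i)\,e^{-(H(t_i)-H(s_i))}\,ds\,dt.\tag{9}$$
The case $k=1$ says that $\iint A^2=\mathrm E[X]<\infty$. Hence $A$ is Hilbert–Schmidt and has a singular value expansion
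$$A(t,s)=\sum_j\sqrt{p_j}\,\phi_j(t)\psi_j(s),\qquad \sum_jp_j=\mathrm E[X],$$
with orthonormal families $(\phi_j)$ and $(\psi_j)$.

We evaluate the integral of $(\det[A(t_i,s_j)]_{i,j\le k})^2$ over $s_1<\cdots<s_k$ and $t_1<\cdots<t_k$ in two ways.

First, apart from its indicator, the kernel (1) is a function of $t$ times a function of $s$. These factors come out of the determinant and leave $\det[\mathbf 1\{s_j<t_i\}]$. Row $i$ of this matrix consists of $n_i$ ones followed by zeros, where $n_1\le\cdots\le n_k$. Its determinant is $1$ if $n_i=i$ for all $i$, and is $0$ otherwise. Up to a null set, the first case is $\mathcal D_k$. The integral therefore equals (9).

Second, expand the determinant by the Cauchy–Binet formula. The functions $\det[\phi_{j_l}(t_i)]$, indexed by $j_1<\cdots<j_k$, are orthonormal on $\{t_1<\cdots<t_k\}$, and the same holds for the $\psi_j$. The integral therefore equals $\sum_{j_1<\cdots<j_k}p_{j_1}\cdots p_{j_k}$.

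It follows that, for every $z$,
$$\mathrm E[z^X]=\sum_{k\ge0}(z-1)^k\,\mathrm E\binom Xk=\prod_j(1-p_j+p_jz).$$
If some $p_j\ge1$, the product would vanish at $z=1-1/p_j\in[0,1)$, contradicting $\mathrm P[X=0]>0$. This proves the Bernoulli representation. There are infinitely many factors because $X$ is unbounded.

For the variance, define
$$u(t)=\int_0^t\alpha e^{-(H(t)-H(s))}ds,\qquad v(t)=\int_t^\infty b(s)e^{-(H(s)-H(t))}ds.$$
For $t<t'$, the symmetric kernel of $AA^*$ is $\sqrt{b(t)b(t')}\,e^{-(H(t')-H(t))/2}u(t)$. Hence
$$\sum_jp_j=\int_0^\infty bu\,dt,\qquad\sum_jp_j^2=2\int_0^\infty bu^2v\,dt.$$
Since $H'=\alpha+b$ and $b$ is nonincreasing, we have $u\le\alpha/(\alpha+b)$ and $v\le b/(\alpha+b)$. Thus $uv\le1/4$, and $\sum_jp_j^2\le\frac12\sum_jp_j$. Now (4) follows from $\mathrm{Var}[N]=\sum_j(p_j-p_j^2)$.

### B. Proof of Theorem 1(b)

Put $z=e^\theta$ and $y=z-1$. We scan the points in order of increasing lag. The scan is *open* at $s$ if the last point in $(0,s]$ is a write point, and is *closed* otherwise. It starts closed, opens at rate $\alpha$ and closes at rate $b(s)$. If $X(s)$ is the number of closings up to lag $s$, then $X=X(\infty)$.

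Let $U(s)=\mathrm E[z^{X(s)};\text{open}]$ and $V(s)=\mathrm E[z^{X(s)};\text{closed}]$. These functions are locally absolutely continuous and satisfy, almost everywhere, the forward equations
$$U'=\alpha V-bU,\qquad V'=zbU-\alpha V.$$
The ratio $w=U/(U+V)$ lies in $[0,1)$ and satisfies
$$w'=\alpha(1-w)-bw(1+yw),\qquad w(0)=0.\tag{10}$$
Also $(\ln(U+V))'=ybw$, so
$$C(\theta)=y\int_0^\infty b\,w\,ds.\tag{11}$$

We compare $w$ with the equilibrium $w_*(s)$ that (10) would have if $b$ were frozen at $b(s)$. Since $y>-1$, the function
$$\eta(\xi)=\frac{1+y\xi}{1-\xi}$$
increases from $1$ to $\infty$ on $[0,1)$. Where $b(s)>0$, the equilibrium is therefore the unique solution in $(0,1)$ of
$$w_*\,\eta(w_*)=\alpha/b.\tag{12}$$
Where $b(s)=0$, set $w_*=1$. The right side of (10) has the sign of $w_*-w$, and $w_*$ is nondecreasing because $b$ is nonincreasing.

We claim that $w\le w_*$. Suppose that $w(s)>w_*(s)$, and let $s_0<s$ be the last lag at which $w$ equals the number $w_*(s)$. On $(s_0,s]$ we have $w>w_*$ and hence $w'\le0$. This gives $w(s)\le w_*(s)$, a contradiction.

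Next we bound the gap $w_*-w$. Where $b>0$, subtract the equilibrium equation from (10) and use (12):
$$\begin{aligned}
w'&=(w_*-w)\big(\alpha+b+yb(w_*+w)\big)\\
&=b(w_*-w)\big(\eta(w_*)+yw\big)\\
&\ge b(w_*-w)\big(\eta(w)+yw\big)
= b(w_*-w)\,\frac{1+y(2w-w^2)}{1-w}.
\end{aligned}$$
The last fraction is positive. The resulting inequality also holds where $b=0$, since $w'\ge0$. Dividing by the fraction and integrating gives
$$0\le\int_0^\infty b(w_*-w)\,ds\le\int_0^1\frac{(1-\xi)\,d\xi}{1+y(2\xi-\xi^2)}=\frac{\theta}{2y}.\tag{13}$$
The right side does not depend on $\alpha$, $\lambda$ or the read-time distribution.

It remains to identify $g=ybw_*$. Multiplying the equilibrium equation by $yb$ shows that
$$g^2+(\alpha+b)g-y\alpha b=0.\tag{14}$$
Where $b>0$ we have $2g+\alpha+b=b(\eta(w_*)+yw_*)>0$, and where $b=0$ we have $g=0$. So $g$ is the larger root of (14), and
$$\Lambda(\theta)=\int_0^\infty g\,ds=y\int_0^\infty b\,w_*\,ds .$$
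In particular, $\Lambda$ is finite. Combining this with (11) and (13) proves (5).

As $\theta\to0$, we have $w_*\to\alpha/(\alpha+b)$. Dominated convergence gives $\Lambda(\theta)/\theta\to m$, while $C(\theta)/\theta\to\mathrm E[X]$. The bounds on $\mathrm E[N]$ follow.

### C. Proof of Theorem 1(c)

For real $k\ge0$, define
$$r(k)=\operatorname{sgn}(k-\mathrm E[X])\sqrt{2\sup_{\theta\in\mathbb R}\big(k\theta-C(\theta)\big)}.$$
This function is continuous and strictly increasing, and it tends to infinity.

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables with parameters $p_1,p_2,\ldots\in(0,1)$ and finite mean. For every integer $k\ge0$,*
$$\mathrm P[X>k]\le Q(r(k))\le\mathrm P[X\ge k].$$

The proof is in the Appendix. By part (a), the lemma applies to the number of stale copies.

Let $K=\min\{k\ge0:r(k)\ge x\}$, where $k$ ranges over the reals. The lemma gives $\mathrm P[X>\lceil K\rceil]\le Q(x)=\epsilon$. If $K>0$, then $r(\lceil K\rceil-1)<x$, and the lemma also gives $\mathrm P[X\ge\lceil K\rceil-1]>\epsilon$. If $K=0$, the latter inequality is trivial. Since $N=X+1$,
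$$\lceil K\rceil\le M_\epsilon\le\lceil K\rceil+1.\tag{15}$$

Suppose that $x\ge0$. Then $k>K$ exactly when $k\theta-C(\theta)>x^2/2$ for some $\theta>0$. Therefore
$$K=\inf_{\theta>0}\frac{C(\theta)+x^2/2}{\theta}.$$
Suppose instead that $x<0$. Then a number $k\ge0$ is less than $K$ exactly when $k\theta-C(\theta)>x^2/2$ for some $\theta<0$. The same ratio tends to $0$ as $\theta\to-\infty$, so $K$ is its supremum over $\theta<0$.

In both cases, $K$ is given by the definition of $\kappa_\epsilon$ with $C$ in place of $\Lambda$. By (5), $\kappa_\epsilon-\frac12\le K\le\kappa_\epsilon$. Substituting in (15) proves (6).

### D. Proof of Theorem 1(d)

On $\mathcal D_k$ we have $b(t_i)\le\sqrt{b(s_i)b(t_i)}$. Dropping the exponentials in (9) gives
$$\mathrm P[N>k]=\mathrm P[X\ge k]\le\mathrm E\binom Xk\le\int_{\mathcal D_k}\prod_{i=1}^k\sqrt{\alpha b(s_i)}\sqrt{\alpha b(t_i)}\,ds\,dt=\frac{L^{2k}}{(2k)!}.$$

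For the lower bound, fix $T>0$ with $b(T)>0$ and put $L_T=\int_0^T\sqrt{\alpha b(s)}\,ds$. We have $X\ge k$ whenever $(0,T)$ contains exactly $2k$ points that alternate in type, beginning with a write point. For such points, $b(t_i)\ge b(s_{i+1})$ for $i<k$, and $b(t_k)\ge b(T)b(s_1)/\lambda$. Hence
$$\mathrm P[N>k]\ge e^{-H(T)}\int_{\mathcal D_k\cap\{t_k<T\}}\prod_{i=1}^k\alpha b(t_i)\,ds\,dt\ge e^{-H(T)}\sqrt{\frac{b(T)}\lambda}\;\frac{L_T^{2k}}{(2k)!}.$$
The supremum of $L_T$ over these $T$ is $L$, which proves (7). If $L<\infty$, then (7) gives $\ln\mathrm P[N>k]\sim-2k\ln k$, and inversion gives (8) with $\gamma=2$.

Now let $b(s)=\Theta(s^{-\gamma})$ with $1<\gamma\le2$. For $y>0$, (14) gives
$$g=\frac{2y\alpha b}{\alpha+b+\sqrt{(\alpha+b)^2+4y\alpha b}}=\Theta\big(\min\{yb,\sqrt{yb}\}\big),$$
with constants depending only on $\alpha$ and $\lambda$. Splitting the integral of $g$ at $s=y^{1/\gamma}$ shows that $\Lambda(\theta)=e^{(1/\gamma+o(1))\theta}$ as $\theta\to\infty$.

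Put $\ell=x^2/2\sim\ln(1/\epsilon)$ and fix $0<\delta<1$. At $\theta=(\gamma-\delta)\ln\ell$ we have $\Lambda(\theta)=o(\ell)$, so
$$\kappa_\epsilon\le\frac{(1+o(1))\,\ell}{(\gamma-\delta)\ln\ell}.$$
Conversely, for $0<\theta\le(\gamma+\delta)\ln\ell$, the ratio in (3) is at least $\ell/((\gamma+\delta)\ln\ell)$. For larger $\theta$, it is at least $\Lambda(\theta)/\theta\ge e^{\theta/(\gamma+\delta)}\ge\ell$ once $\ell$ is large. Letting $\delta\to0$ and applying (6) proves (8). ∎

## IV. Numerical Evaluation and Discussion

In the memoryless model, $b(s)=\lambda e^{-\mu s}$ and the integrals are elementary. We obtain
$$m=\frac\alpha\mu\ln\Big(1+\frac\lambda\alpha\Big).$$
With $z=e^\theta$, $\beta=2z-1$ and $D=\sqrt{(\alpha-\lambda)^2+4\alpha\lambda z}$, we also obtain
$$2\mu\Lambda(\theta)=D-\alpha-\lambda+\alpha\beta\ln\frac{\lambda+\alpha\beta+D}{2\alpha z}-\alpha\ln\frac{\alpha+\lambda\beta+D}{2\alpha}.$$
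Table I evaluates these formulas. In each row the memory requirement is more than twice the mean footprint. In the last two rows it also far exceeds the bound $1+\lambda/\mu=11$ on the mean from [2].

**Table I.** Age and memory requirement for $\lambda=10$, $\mu=1$ and $\epsilon=10^{-6}$.

| $\alpha$ | Average age | $m+1$ | $\kappa_\epsilon$ | Range of $M_\epsilon$ from (6) |
|---|---|---|---|---|
| 1 | 2 | 3.4 | 10.1 | 10–12 |
| 10 | 0.2 | 7.9 | 18.9 | 19–20 |
| 100 | 0.02 | 10.5 | 26.3 | 26–28 |

Theorem 1(b) also adds to what is known about the mean. For fixed $\alpha$ and $\mu$ and large $\lambda$, the sharper upper bound of [2, Theorem 1(b)] grows as $\ln\lambda/\ln(1+\mu/\alpha)$, whereas $\mathrm E[N]\sim(\alpha/\mu)\ln\lambda$. The error of that bound thus diverges, while the error of $m+1$ never exceeds one half.

The memoryless model shows that neither constant in (5) can be improved. Given $J$, the read points are i.i.d. exponential $(\mu)$. Their spacings, including the one that starts at lag $0$, are independent exponentials with rates $J\mu,\ldots,2\mu,\mu$. Each spacing that contains a write point contributes one stale copy. With $\nu=\alpha/\mu$, the count $X$ is therefore conditionally a sum of independent Bernoulli variables with parameters $\nu/(\nu+i)$, $1\le i\le J$. In other words, $N$ is distributed as the block count of a Ewens $(\nu)$ partition of $J+1$ items [5]. Summing the parameters gives
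$$\lim_{\lambda\to\infty}\big(m-\mathrm E[X]\big)=\nu\Big(\frac{\Gamma'(\nu+1)}{\Gamma(\nu+1)}-\ln\nu\Big).$$
This limit tends to $0$ as $\nu\to0$ and to $1/2$ as $\nu\to\infty$.

A second example explains where the half copy comes from. Let every read last exactly $d$, and let $\lambda=\alpha$. On $(0,d)$, the scan of Section III-B changes state at rate $\alpha$ in both directions. The number $Y$ of changes is Poisson $(\alpha d)$, and $X=\lfloor Y/2\rfloor$. Formula (2) gives $\Lambda(\theta)=\alpha d(e^{\theta/2}-1)$, which is the cumulant generating function of $Y/2$. Here the only error is that an unmatched opening is counted as half a copy.

Finally, one might reserve a copy for every read in progress, using $N\le1+J$. The corresponding Poisson quantile is asymptotic to $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. When $L<\infty$, as holds if $S$ has a finite moment of order greater than two, (8) shows that this rule reserves asymptotically twice the necessary memory at every fixed write rate. For power-law read times with exponent $1<\gamma<2$, the factor is $\gamma$.

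## V. Conclusion

For RCU with Poisson publications, Poisson read requests and i.i.d. read times of finite mean, one integral and a one-dimensional optimization determine the memory requirement to within one copy. This holds at every average age and every overflow probability. The uniform accuracy rests on two properties of the model: the stale copies are distributed in number as a sum of independent Bernoulli variables, and the intensity of unfinished reads is nonincreasing in their lag.

The proofs use both the memoryless writer and reclamation at a copy's last unlock. They do not cover other write-time distributions, or implementations in which a stale copy waits for all earlier readers, including readers of other copies.

## References

[1] P. E. McKenney and J. D. Slingwine, "Read-copy update: Using execution history to solve concurrency problems," in *Proc. Parallel and Distributed Computing and Systems*, 1998.

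[2] V. Ramani, J. Chen, and R. D. Yates, "Age-memory trade-off in read-copy-update," arXiv:2402.06860, 2024.

[3] A. Merchant, K.-L. Wu, P. S. Yu, and M.-S. Chen, "Performance analysis of dynamic finite versioning schemes: Storage cost vs. obsolescence," *IEEE Trans. Knowl. Data Eng.*, vol. 8, no. 6, 1996.

[4] G. Alsmeyer and A. Irle, "Runs in superpositions of renewal processes with applications to discrimination," Bericht 09/02-S, Universität Münster, 2002.

[5] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.

[6] A. V. Gnedin, "The Bernoulli sieve," *Bernoulli*, vol. 10, 2004.

[7] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, vol. 3, 2006.

[8] A. Borodin, P. Diaconis, and J. Fulman, "On adding a list of numbers (and other one-dependent determinantal processes)," *Bull. Amer. Math. Soc.*, vol. 47, 2010.

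[9] L. Green and P. Kolesar, "The pointwise stationary approximation for queues with nonstationary arrivals," *Management Sci.*, vol. 37, 1991.

[10] D. Alfers and H. Dinges, "A normal approximation for beta and gamma tail probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 399–420, 1984.

[11] A. A. Serov and A. M. Zubkov, "A full proof of universal inequalities for the distribution function of the binomial law," arXiv:1207.3838, 2012.

[12] P. Harremoës, "Bounds on tail probabilities in exponential families," arXiv:1601.05179, 2016.

[13] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, vol. 12, 1980.

## Appendix

*Proof of Lemma 1.* For $k=0$, the claim follows from $Q(|r(0)|)\le e^{-r(0)^2/2}=\mathrm P[X=0]$.

For $k\ge1$, it suffices to treat sums of $n>k$ variables and let $n\to\infty$. Indeed, the truncated versions of $C(\theta)-k\theta$ are convex and converge pointwise to a coercive function. Their minima therefore converge, and so do the signed roots.

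For a finite sum, the left inequality of the lemma is the right inequality applied to $n-X$ and $n-k$. By continuity in the $p_j$, we may also assume that $r=r(k)\ne0$. We prove $\mathrm P[X\ge k]\ge Q(r)$ by integrating along a steepest descent path, as in saddle point analysis [13].

**Step 1: the path.** Using principal logarithms, define
$$f(z)=\sum_{j=1}^n\log(1-p_j+p_jz)-k\log z.$$
On the positive axis, $f$ has a unique minimizer $z_0$. We have $f(z_0)=-r^2/2$, and $z_0-1$ has the sign of $r$.

For $0<t<\pi$, the function $R\mapsto\operatorname{Im}f(Re^{it})$ has positive derivative and ranges from $-kt$ to $(n-k)t$. It thus has a unique zero $R(t)$, which is smooth in $t$. The implicit function theorem, applied to $t^{-1}\operatorname{Im}f(Re^{it})$, extends $R$ smoothly to $R(0)=z_0$.

As $t\to\pi$, $\operatorname{Im}f(Re^{it})$ tends to $-k\pi$ for small fixed $R$ and to $(n-k)\pi$ for large fixed $R$. Hence $R(t)$ stays bounded away from $0$ and $\infty$.

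On the path $z(t)=R(t)e^{it}$, the function $f$ is real. Write $zf'(z)=F_1+iF_2$, where $F_2=R\,\partial_R\operatorname{Im}f>0$. Since $df/dt=(F_1+iF_2)(R'/R+i)$ is real, it equals $-F_2(1+(R'/R)^2)<0$. Thus $v=e^{f(z(t))}$ decreases strictly from $v_0=e^{-r^2/2}$ to a limit $v_\pi\ge0$.

**Step 2: the two tail probabilities.** By Cauchy's formula,
$$\mathrm P[X\ge k]=\frac1{2\pi i}\oint_{|z|=2}\frac{e^{f(z)}}{z-1}\,dz.$$
The integrand is rational, with poles only at $0$ and $1$. Deform the circle to the path and its mirror image, joined across the negative axis by an arc whose length tends to zero. This adds the residue $1$ at $z=1$ exactly when $r<0$.

Let $\varphi=\arg(z(t)-1)\in[0,\pi]$. Its initial value $\varphi_0$ is $0$ if $r>0$ and $\pi$ if $r<0$, and it tends to $\pi$ as $t\to\pi$. Integration by parts gives
$$\pi\,\mathrm P[X\ge k]=\varphi_0+\int_{t=0}^{\pi}v\,d\varphi=(1-v_0)\varphi_0+\int_{v_\pi}^{v_0}\varphi\,dv+\pi v_\pi.\tag{16}$$

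The polar representation of a standard Gaussian variable gives $\pi Q(r)=\int_0^1\chi(v)\,dv$, where $\chi(v)$ is the length of the set
$$\{\omega\in(0,\pi):\sqrt{-2\ln v}\,\cos\omega>r\}.$$
We have $\chi\le\pi$ everywhere, and $\chi=\varphi_0$ for $v>v_0$. By (16), it remains to prove $\chi\le\varphi$ on $(v_\pi,v_0)$. For this it suffices to show that every point $z=z(t)$ with $0<t<\pi$ satisfies
$$\sqrt{-2f(z)}\,\cos\varphi\le r.\tag{17}$$

**Step 3: proof of (17).** Write $u=z-1=u_1+iu_2$, so that $u_2>0$. For real $\xi>-1$ and $0\le p\le1$, set $a(p)=\arg(1+pu)$ and
$$h(p)=\cos^2\!\varphi\,\ln|1+pu|+\frac{\xi-u_1\cos^2\varphi}{u_2}\,a(p)-\ln(1+p\xi).$$
Then $a(0)=h(0)=0$, and differentiation gives
$$a'(p)=\frac{u_2}{|1+pu|^2},\qquad h'(p)=\frac{p\,[(\xi-u_1)^2-p\,\xi u_2^2]}{(1+p\xi)\,|1+pu|^2}.\tag{18}$$
Since $\operatorname{Im}f(z)=0$, we have $\sum_ja(p_j)=ka(1)$. Consequently,
$$\sum_jh(p_j)-kh(1)=f(z)\cos^2\varphi-f(1+\xi).\tag{19}$$

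Suppose that $u_1>0$. By (18), $h(1)<0$ when $\xi=u_1$, while $h(1)\to\infty$ as $\xi\to\infty$. Choose $\xi>u_1$ with $h(1)=0$. The bracket in (18) decreases in $p$, so $h$ first rises and then falls. Hence $h\ge0$ on $[0,1]$, and (19) gives
$$f(1+\xi)\le f(z)\cos^2\varphi<0=f(1).$$
Because $f(e^\theta)$ is convex in $\theta$, this forces $z_0>1$, that is, $r>0$. It also gives $-r^2/2\le f(z)\cos^2\varphi$. Thus (17) holds.

Suppose that $u_1\le0$. Then (17) is immediate if $r>0$. If $r<0$, take $\xi=z_0-1\in(-1,0)$. By (18), $h'/a'$ increases in $p$, so $h$ is a convex function of $a$. Hence $h(p)\le h(1)a(p)/a(1)$, and summing gives $\sum_jh(p_j)\le kh(1)$. By (19),
$$f(z)\cos^2\varphi\le f(z_0)=-r^2/2.$$
Since $\cos\varphi\le0$ and $r<0$, this is (17). ∎
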